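# Leave-one-out can compare $n^{7/2}$ kernel classifiers, and no more

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose we choose one of $N$ kernel classifiers by minimizing the leave-one-out error on $n$ independent examples. How large can $N$ be before this choice becomes unreliable? The mean-square bound of Devroye and Wagner (1979) allows $N=o(\sqrt n)$, while a hold-out sample allows exponentially many candidates. We show that the answer for leave-one-out is $N=n^{7/2+o(1)}$. For every distribution and every nonnegative kernel on any space, the leave-one-out error underestimates the true error by a constant with probability at most $n^{-7/2+o(1)}$. Selection among $n^{7/2-\gamma}$ kernels therefore satisfies a dimension-free oracle inequality. Conversely, among $O(n^{7/2})$ Gaussian kernels, leave-one-out can select a rule with error at least $0.9$ when a nearly perfect rule is available. The exponent comes from a sharp Littlewood–Offord inequality for vectors in convex position.

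## 1 Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)\in\mathcal X\times\{0,1\}$. A *kernel* is any measurable function $K:\mathcal X\times\mathcal X\to[0,\infty)$. It need not be symmetric or positive definite. The associated *kernel classifier*, or potential function rule, takes a weighted vote:

$$
g_K(x)=\mathbb I\Big\{\sum_{j:Y_j=1}K(x,X_j)>\sum_{j:Y_j=0}K(x,X_j)\Big\}.
$$

Its error and its leave-one-out (or deleted) estimate are

$$
L_n(K)=\mathbb P\big(g_K(X)\ne Y\mid \text{sample}\big),\qquad
\widehat L_n(K)=\frac1n\sum_{i=1}^n\mathbb I\{g_K^{(-i)}(X_i)\ne Y_i\},
$$

where $g_K^{(-i)}$ is trained without the $i$-th example. We ask how many kernels can be compared by minimizing $\widehat L_n$. Two examples show where the question arises.

**Example 1: Choosing bandwidths.** On $\mathbb R^d$, consider the Gaussian kernels

$$
K_h(x,x')=\exp\Big(-\sum_{k=1}^d (x_k-x_k')^2/h_k^2\Big). \tag{1}
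$$

A grid search over even a few of the bandwidths $h_k$ produces many candidates.

**Example 2: Choosing a representation.** Given an embedding $\phi$ and an inverse temperature $t$, the kernel $\exp(t\langle\phi(x),\phi(x')\rangle)$ classifies by softmax attention over the training set. Here the dimension may exceed $n$, so a useful guarantee cannot depend on it.

The distribution-free theory of the deleted estimate begins with Rogers and Wagner (1978). For kernel classifiers, Devroye and Wagner (1979b) proved that $\mathbb E(\widehat L_n-L_n)^2=O(n^{-1/2})$ under conditions on the kernel, and that this rate is optimal. Chebyshev's inequality and a union bound then justify comparing $o(\sqrt n)$ kernels. Devroye, Györfi and Lugosi (1996, Chapters 24–26) survey these results and their use in parameter selection.

Stronger guarantees have required more structure. Exponential inequalities hold for nearest-neighbor rules with few neighbors (Devroye and Wagner, 1979a; Celisse and Mary-Huard, 2018), for uniformly stable algorithms (Bousquet and Elisseeff, 2002), and for nearest-neighbor regression under squared loss (Azadkia, 2019). A kernel classifier may consult the whole sample, and one example can change all its predictions, so these results do not apply. Other work studies the accuracy of a single cross-validation estimate (Kearns and Ron, 1999; Nachum, Urbanke and Weinberger, 2026; Feldman et al., 2026). To our knowledge, it has remained open whether the number of kernels that leave-one-out can compare is of order $\sqrt n$, exponential, or something in between.

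### 1.1 Contributions and organization

We determine this number up to a factor $n^{o(1)}$.

- **General upper bound.** Theorem 1 bounds the probability that leave-one-out is too optimistic about a vote with nonnegative weights. The bound is $n^{-7/2+o(1)}$, with no assumption on the space or the distribution.
- **Anti-concentration in convex position.** Theorem 2 shows that a random signed sum of $m$ vectors in quantitative convex position has small-ball probability at most $m^{-7/2+o(1)}$.
- **Oracle inequality.** Corollary 2 shows that selection among any $n^{7/2-\gamma}$ kernels has polynomially small regret.
- **Matching lower bound.** Proposition 1 gives $O(n^{7/2})$ Gaussian kernels among which selection has constant regret. The exponent is therefore optimal both for the tail and for selection.

Section 2 formulates the problem and lists the published results we use. Section 3 states the general theorems, and Section 4 applies them to classification. Section 5 proves Theorem 1, and Section 6 discusses open questions. The other proofs are in Appendix A.

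### 1.2 Notation

We write $[n]=\{1,\dots,n\}$ and use $|\cdot|$ for both the Euclidean norm and cardinality. The variables $\sigma_i$ are independent uniform signs. The covolume of a lattice $\Lambda$ in its span is $\det\Lambda$, with $\det\{0\}=1$. Constants in $\lesssim$ and $O(\cdot)$ depend only on the fixed parameters of the statement being proved, never on the distribution or the weights. A quantity is *negligible* if it decays faster than every power of the sample size.

## 2 Background and problem formulation

### 2.1 The selection problem

Given a list $\mathcal K$ of kernels fixed in advance, let $\widehat K$ minimize $\widehat L_n$ over $\mathcal K$, with ties broken arbitrarily. Put $R_n(K)=\mathbb E L_n(K)$, so that $\mathbb E\widehat L_n(K)=R_{n-1}(K)$. The worst-case regret is

$$
\mathrm{Reg}(n,N)=\sup\Big\{\mathbb E L_n(\widehat K)-\min_{K\in\mathcal K}R_{n-1}(K)\Big\},
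$$

where the supremum runs over all spaces, distributions and lists with $|\mathcal K|\le N$.

### 2.2 Convex position and standard tools

**Definition 1.** Vectors $v_1,\dots,v_m$ are in *$\delta$-convex position* if each is at distance at least $\delta$ from the convex hull of the others.

We use the following results.

**(T1) Esseen (1968).** For i.i.d. real variables $\xi_1,\xi_2,\dots$,
$$
\sup_y\mathbb P\Big(\Big|\sum_{j\le \ell}\xi_j-y\Big|\le2\Big)\lesssim\big(\ell\,\mathbb E\min\{1,(\xi_1-\xi_2)^2\}\big)^{-1/2}.
$$

**(T2) Halász (1977).** Let $w_1,\dots,w_h\in\mathbb R^k$. Suppose that for every unit vector $e$, at least $h/4$ indices satisfy $|e\cdot w_i|\ge1$. Then $\sum_i\sigma_iw_i$ lies in any given unit ball with probability $O_k(h^{-k/2})$.

**(T3) Nguyen and Vu (2011, Theorem 2.1).** Let $v_1,\dots,v_m$ lie in a torsion-free abelian group, with $\rho=\sup_y\mathbb P(\sum_i\sigma_iv_i=y)\ge m^{-C}$. Then at least half of the $v_i$ lie in a progression $\{\sum_{s\le r}k_su_s: k_s\in\mathbb Z,\ |k_s|\le L_s\}$, where $r=O_C(1)$, the $L_s$ are positive integers, and
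$$
\prod_s(2L_s+1)=O_C(\rho^{-1}m^{-r/2}).
$$

**(T4) Andrews (1963).** A full-dimensional polytope $P\subset\mathbb R^p$, $p\ge2$, with vertices in a lattice $\Lambda$ has $O_p\big((\operatorname{vol}P/\det\Lambda)^{(p-1)/(p+1)}\big)$ vertices.

**(T5) Blichfeldt (1921).** If the points of $\Lambda$ in a convex body $\Omega\subset\mathbb R^p$ affinely span $\mathbb R^p$, then $|\Lambda\cap\Omega|=O_p(\operatorname{vol}\Omega/\det\Lambda)$.

**(T6) Vapnik–Chervonenkis inequality** (Devroye et al., 1996, Theorem 12.5). Suppose a class of sets picks out at most $s$ subsets from any $b$ points. With probability at least $1-8se^{-b\eta^2/32}$, its frequencies on $b$ i.i.d. points are uniformly within $\eta$ of their means.

## 3 Methodology and general theory

### 3.1 Failure of two-sided concentration

Take $K\equiv1$, independent fair labels, and $n$ even. With probability of order $n^{-1/2}$ the two classes have equal size. Deleting any example then puts its class in the minority, so $\widehat L_n=1$ while $L_n=1/2$. Thus the two-sided tail cannot be improved beyond $n^{-1/2}$.

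This deviation is pessimistic, and bounding regret requires control only of optimistic deviations. Such control must use nonnegativity: with $K\equiv-1$, the same event gives $\widehat L_n=0$.

### 3.2 Coverage functionals

Conditioning on one class reduces the problem to the following form. Let $Z_1,\dots,Z_n$ be i.i.d. with law $\mu$ on a space $\mathcal Z$. Given measurable weights $a:\mathcal Z\times\mathcal Z\to[0,\infty)$ and thresholds $\theta:\mathcal Z\to\mathbb R$, define

$$
M=\mu\Big\{x:\sum_{j=1}^na(x,Z_j)>\theta(x)\Big\},\qquad
G=\frac1n\sum_{i=1}^n\mathbb I\Big\{\sum_{j\ne i}a(Z_i,Z_j)>\theta(Z_i)\Big\}. \tag{2}
$$

Here is the intuition for how $G$ can exceed $M$. Suppose that for $z\ne x$ the weight $a(x,z)$ equals $\ell_x(z)$, an affine function of a feature vector $g(z)$. A fresh point $x$ receives the score $\sum_j\ell_x(Z_j)$. A sample point $x$ receives the same expression minus $\ell_x(x)$. Being in the sample therefore helps only if $\ell_x(x)<0$. Since $\ell_x\ge0$ elsewhere, this makes $g(x)$ an extreme point.

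Optimism thus needs many feature vectors in convex position, and it needs their sum to land very near a prescribed value. Section 5 shows that this is the only possible mechanism at the relevant probability scale.

### 3.3 The general upper bound

**Theorem 1.** *For every $\gamma\in(0,1)$ there are $c\in(0,1)$ and $n_0$ such that, for all $n\ge n_0$ and all $\mathcal Z,\mu,a,\theta$,*
$$
\mathbb P(G-M>n^{-c})\le n^{-7/2+\gamma}.
$$
*The same holds if both inequalities in (2) are non-strict.*

The proof, in Section 5, deletes a window of observations and treats them as test points. This device was used by Devroye and Wagner (1979a) for local rules and, in another form, by Nakul, Muthukumar and Pananjady (2026) for dependent data. In our setting the deletion can change every prediction, so we retain a finite-dimensional summary of the window. The exponent then comes from the next result.

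**Theorem 2.** *Fix $q\in\mathbb N$, $\delta>0$ and $\kappa\in(0,1)$. If $v_1,\dots,v_m\in\mathbb R^q$ are in $\delta$-convex position, then*
$$
\sup_y\mathbb P\Big(\Big|\sum_{i=1}^m\sigma_iv_i-y\Big|\le1\Big)\le C_{q,\delta,\kappa}\,m^{-7/2+\kappa}.
$$

Theorem 2 is proved in Appendix A.1. Its exponent is optimal. Take a large dilate of the $m$ points $(i,j,i^2+j^2)$ with $i,j\in[\sqrt m]$. By Chebyshev's inequality, their signed sum lies in a set of $O(m^{7/2})$ values with probability at least $1/2$.

For comparison, the exponent for exact concentration is $1/2$ for nonzero summands (Erdős, 1945) and $3/2$ for distinct summands (Sárközy and Szemerédi, 1965). Grebennikov and Kwan (2025) also combine inverse Littlewood–Offord theory with lattice point counting. Their geometric condition concerns the target set, whereas ours concerns the summands.

## 4 Consequences for kernel classifiers

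### 4.1 Optimism of the deleted estimate

**Corollary 1.** *For every $\gamma\in(0,1)$ there are $c>0$ and $n_0$ such that, for all $n\ge n_0$, all distributions and all kernels,*
$$
\mathbb P\big(L_n(K)-\widehat L_n(K)>n^{-c}\big)\le n^{-7/2+\gamma}.
$$

### 4.2 Selecting a kernel

**Corollary 2.** *For every $\gamma\in(0,1)$ there is $c>0$ such that $\mathrm{Reg}(n,n^{7/2-\gamma})\le n^{-c}$ for all large $n$.*

Both corollaries are proved in Appendix A.2. In particular, if lists of this size contain a consistent sequence of kernel rules, then the selected rule is consistent, whatever else the lists contain. The size restriction cannot be relaxed, even for Gaussian kernels.

**Proposition 1 (Lower bound).** *For every large $n$ there are a distribution on $\mathbb R^d\times\{0,1\}$, with $d=O(n)$, and a list $\mathcal K$ of $O(n^{7/2})$ kernels of the form (1) such that:*

1. *$\min_{K\in\mathcal K}R_{n-1}(K)=O(1/n)$;*
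2. *with probability at least $1/200$, the minimizer $\widehat K$ is unique, $\widehat L_n(\widehat K)=4/n$, and $L_n(\widehat K)\ge0.9$.*

Proposition 1 is proved in Appendix A.3. By the union bound, some kernel in this list satisfies $\mathbb P(L_n-\widehat L_n>0.8)\gtrsim n^{-7/2}$, matching Corollary 1. Together with Corollary 2, it also gives

$$
\mathrm{Reg}(n,n^A)\to0\quad\text{for }0\le A<\tfrac72,\qquad
\liminf_{n\to\infty}\mathrm{Reg}(n,n^A)>0\quad\text{for }A>\tfrac72 .
$$

## 5 Proof of Theorem 1

We first show that many sums can be simultaneously concentrated only if they are almost linearly dependent.

**Lemma 1.** *Fix $\kappa\in(0,1)$ and an integer $k\ge10/\kappa$. There is $C_1$ such that the following holds for large $n$. If $f:\mathcal Z\to\mathbb R^k$ satisfies*
$$
\sup_y\mathbb P\Big(\Big\|\sum_{j=1}^nf(Z_j)-y\Big\|_\infty\le1\Big)\ge n^{-4},
$$
*then there are $u\in\mathbb R^k$ with $\|u\|_\infty=1$ and $t\in\mathbb R$ such that*
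$$
\mathbb E\min\{1,(u\cdot f(Z_1)-t)^2\}\le C_1n^{\kappa-1}.
$$

*Proof.* Suppose not. Conditioning on $Z_2$ and rescaling shows that every Euclidean unit vector $e$ satisfies
$$
\mathbb E\min\{1,(e\cdot f(Z_1)-e\cdot f(Z_2))^2\}\ge C_1n^{\kappa-1}/k .
$$

Let $h=\lfloor n^\kappa\rfloor$. Let $A_i,A_i'$, for $i\in[h]$, be independent copies of $\sum_{j\le\lfloor n/h\rfloor}f(Z_j)$, and put $w_i=(A_i-A_i')/2$. If $C_1$ is large, (T1) gives $\mathbb P(|e\cdot w_i|\ge1)\ge1/2$ for every $e$. The sets $\{w:|e\cdot w|\ge1\}$ pick out at most $(h+1)^{2k}$ subsets of $h$ points. By (T6), the hypothesis of (T2) therefore holds except with negligible probability.

Choose between $A_i$ and $A_i'$ according to $\sigma_i$. This represents $\sum_jf(Z_j)$ in distribution as $\sum_i\sigma_iw_i$ plus a term not involving the signs. By (T2), this sum lies in a given cube of side $2$ with probability $O(h^{-k/2})=O(n^{-5})$, a contradiction. ∎

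**Reductions and parameters.** It suffices to treat finite $\mathcal Z$. Indeed, draw an i.i.d. population of size $N'$ from $\mu$, and apply the finite case to the uniform law on its indices. As $N'\to\infty$ with $n$ fixed, the sampled indices are distinct with probability tending to one. The population version of $M$ also differs from $M$ by a quantity tending to zero in probability. The bound passes to the limit by the portmanteau theorem.

For finite $\mathcal Z$, shift each $\theta(x)$ slightly so that no sum of $n$ or $n-1$ weights equals it and no comparison in (2) changes. This handles both strict and non-strict inequalities. The margins
$$
\Delta_x=\sum_{j=1}^na(x,Z_j)-\theta(x)
$$
are now never zero. Set
$$
\kappa=\frac\gamma{20},\qquad D=\lceil10/\kappa\rceil,\qquad c=\frac{\kappa}{2(D+3)},\qquad \alpha=\frac{n^{-c}}4,\qquad\beta=\frac{\alpha^{D+1}}2 .
$$

Let $E=\{G-M>4\alpha\}$. Suppose for contradiction that $n$ is large and $\mathbb P(E)>n^{-7/2+\gamma}$. Let $\nu$ be the law of the sample conditioned on $E$. It is exchangeable.

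Dividing $a(x,\cdot)$ and $\theta(x)$ by a positive number changes neither $G$ nor $M$. We divide by the $\alpha$-quantile of $|\Delta_x|$ under $\nu$, so that for every $x$,
$$
\nu(|\Delta_x|<1)\le\alpha\le\nu(|\Delta_x|\le1). \tag{3}
$$

**Step 1: Most weight functions are almost affine in a few features.** Given $x_1,\dots,x_D$, let $g(z)=(a(x_s,z))_{s\in[D]}$. Say that this tuple *spans* $x$ if
$$
a(x,z)=\ell_x(z)+r_x(z),\qquad \ell_x(z)=c_x\cdot g(z)+m_x, \tag{4}
$$
where $\|c_x\|_\infty\le1$, $m_x\in\mathbb R$, and
$$
\int\min\{1,r_x^2\}\,d\mu\le C_1n^{\kappa-1}. \tag{5}
$$
Call a tuple *heavy* if, with $\nu$-probability at least $\beta$, all its entries $x$ satisfy $|\Delta_x|\le1$.

Let $\lambda$ be any law on $\mathcal Z$, and draw $x_0,\dots,x_D$ independently from it. Jensen's inequality and (3) give
$$
\mathbb E\,\nu\big(|\Delta_{x_s}|\le1\text{ for all }s\big)
=\mathbb E_\nu\big[\lambda\{x:|\Delta_x|\le1\}^{D+1}\big]\ge2\beta .
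$$
Hence the tuple is heavy with probability at least $\beta$.

Since $\beta\,\mathbb P(E)\ge n^{-4}$, Lemma 1 with $k=D+1$ shows that some entry of every heavy tuple is spanned by the others. By symmetry, with probability at least $\beta/(D+1)$ the tuple is heavy and $x_0$ is spanned by the others. Thus some fixed heavy tuple $(x_1,\dots,x_D)$ spans a set of $\lambda$-measure at least $\beta/(D+1)$.

Apply this repeatedly, taking $\lambda$ to be $\mu$ conditioned on the points not yet covered. Stop when their mass is at most $\alpha$. We obtain disjoint classes $\mathcal C_1,\dots,\mathcal C_J$, each spanned by its own heavy tuple, with $J\le(D+1)/(\alpha\beta)$. Our choice of $c$ gives
$$
\beta\ge n^{-\kappa},\qquad \alpha/J\ge n^{-\kappa}. \tag{6}
$$
Fix a decomposition (4) for each covered $x$. Call a covered point $x$ *exposed* if $\ell_x(x)<-1/2$.

**Step 2: Many points are exposed.** Consider the window $W=[b]$, where $b=\lfloor n^{1/4}\rfloor$. Relative entropy with respect to a product measure is superadditive over disjoint blocks. By exchangeability, the marginal $\nu_W$ satisfies
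$$
\mathrm{KL}(\nu_W\,\|\,\mu^{b})\le\frac{\log(1/\mathbb P(E))}{\lfloor n/b\rfloor}.
$$
Pinsker's inequality then gives
$$
\mathrm{TV}(\nu_W,\mu^b)\le n^{-1/4}. \tag{7}
$$
For each covered $x$, Markov's inequality, Cauchy–Schwarz and (5) give
$$
\mu^b\Big(\sum_{j\in W}|r_x(Z_j)|>\tfrac14\Big)\le4b\sqrt{C_1n^{\kappa-1}}\le n^{-1/5}. \tag{8}
$$

For covered $x$, discard the residuals inside the window, and define
$$
\widetilde\Delta_x=\sum_{j\notin W}a(x,Z_j)+\sum_{j\in W}\ell_x(Z_j)-\theta(x),\qquad
\Gamma=\{x\text{ covered}:\widetilde\Delta_x>-\tfrac34\}.
$$
We compare both $G$ and $M$ with $\Gamma$.

First, if $i\in W$ and $x=Z_i$ is covered, its leave-one-out margin is
$$
\widetilde\Delta_x-\ell_x(x)+\sum_{j\in W\setminus\{i\}}r_x(Z_j).
$$
So if index $i$ is counted by $G$, one of four things happens: $Z_i$ is uncovered, $Z_i$ is exposed, the last sum exceeds $1/4$, or $Z_i\in\Gamma$. The first three events depend only on the window. Using exchangeability, (7), and (8) conditionally on $Z_i$, we obtain
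$$
\mathbb E_\nu G\le\alpha+\mu(\text{exposed})+\mathbb E_\nu\Big[\frac1b\sum_{i\in W}\mathbb I\{Z_i\in\Gamma\}\Big]+2n^{-1/5}. \tag{9}
$$

Second, work under $\mathbb P$ and condition on the observations outside $W$. Within one class, $\widetilde\Delta_x=c_x\cdot u+t_x$, where $t_x$ is now fixed and $u=\sum_{j\in W}g(Z_j)$. As $u$ ranges over $\mathbb R^D$, the sets $\{x\in\mathcal C_l:c_x\cdot u+t_x>-3/4\}$ pick out at most $(b+1)^D$ subsets of any $b$ points. Apply (T6) to each class with $\eta=n^{-1/10}$. Except with negligible probability,
$$
\frac1b\sum_{i\in W}\mathbb I\{Z_i\in\Gamma\}\le\mu(\Gamma)+Jn^{-1/10}. \tag{10}
$$
The exception remains negligible under $\nu$, because $\mathbb P(E)\ge n^{-4}$.

Third, if $x\in\Gamma$ and $\sum_{j\in W}|r_x(Z_j)|\le1/4$, then $\Delta_x>-1$. Hence $\Delta_x>0$ or $|\Delta_x|<1$. By (3), (7) and (8),
$$
\mathbb E_\nu\,\mu(\Gamma)\le\mathbb E_\nu M+\alpha+2n^{-1/5}. \tag{11}
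$$

By (6), $Jn^{-1/10}=o(\alpha)$. Combining (9)–(11) gives
$$
4\alpha\le\mathbb E_\nu(G-M)\le2\alpha+\mu(\text{exposed})+o(\alpha).
$$
The exposed points therefore have mass at least $\alpha$. By (6), some class contains a set $A$ of exposed points with $\mu(A)\ge n^{-\kappa}$. From now on, $g$ is the feature map of that class.

**Step 3: Exposed points yield vectors in convex position.** For $x\in A$, let $B_x=\{z:r_x(z)>1/4\}$. By (5), $\mu(B_x)\le16C_1n^{\kappa-1}$. For $z\notin B_x$, nonnegativity of $a$ gives $\ell_x(z)\ge-1/4$, and so
$$
c_x\cdot(g(z)-g(x))>1/4. \tag{12}
$$

Let $m=\lfloor n^{1-3\kappa}\rfloor$, and draw $2m$ independent points from $\mu(\cdot\mid A)$. Call a draw $x$ *spoiled* if another draw lies in $B_x$. Each draw is spoiled with probability $O(mn^{2\kappa-1})=o(1)$. Thus at least $m$ draws are unspoiled with probability at least $1/2$.

Condition on this event, and let $z_1,\dots,z_m$ be the first $m$ unspoiled draws. By (12), the vectors $g(z_i)$ are in $(4\sqrt D)^{-1}$-convex position. Moreover, every function $\psi\ge0$ satisfies
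$$
\mathbb E\sum_{i=1}^m\psi(z_i)\le\frac{4m}{\mu(A)}\int\psi\,d\mu\le n\int\psi\,d\mu. \tag{13}
$$

**Completing the proof.** Let $S=\sum_{j=1}^ng(Z_j)$, let $\varphi$ be the characteristic function of $g(Z_1)$, and let $\xi$ be a standard Gaussian vector in $\mathbb R^D$. The tuple defining $g$ is heavy. Hence, for $y=(\theta(x_s))_{s\in[D]}$,
$$
\beta\,\mathbb P(E)\le\mathbb P(\|S-y\|_\infty\le1)\le e^{D/2}\,\mathbb Ee^{-|S-y|^2/2}\le e^{D/2}\,\mathbb E|\varphi(\xi)|^n. \tag{14}
$$

Take an independent $Z'\sim\mu$, and put $v_i=g(z_i)-g(Z')$. For fixed $\xi$,
$$
\begin{aligned}
|\varphi(\xi)|^n&\le\exp\Big(-\frac n2\,\mathbb E\big[1-\cos\big(\xi\cdot(g(Z_1)-g(Z'))\big)\big]\Big)\\
&\le\mathbb E\exp\Big(-\frac12\sum_{i=1}^m\big(1-\cos(\xi\cdot v_i)\big)\Big)
\le\mathbb E\prod_{i=1}^m\frac{3+\cos(\xi\cdot v_i)}4 .
\end{aligned}
$$
The first inequality is $|\varphi|\le e^{-(1-|\varphi|^2)/2}$. The second uses (13) and Jensen's inequality. The third uses $e^{-2s}\le1-s$ on $[0,1/2]$.

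The last product is the characteristic function of $S'=\sum_i\chi_i\sigma_iv_i$, where the $\chi_i$ are independent Bernoulli$(1/4)$ variables. Averaging over $\xi$ gives
$$
\mathbb E|\varphi(\xi)|^n\le\mathbb Ee^{-|S'|^2/2}.
$$
Except with probability $e^{-m/32}$, at least $m/8$ of the $\chi_i$ equal one. Apply Theorem 2 to the corresponding vectors, and sum over a partition of $\mathbb R^D$ into cubes of diameter one. This yields $\mathbb Ee^{-|S'|^2/2}\lesssim m^{-7/2+\kappa}$.

By (6) and (14),
$$
\mathbb P(E)\lesssim n^{\kappa-(1-3\kappa)(7/2-\kappa)}\le n^{-7/2+13\kappa}.
$$
For large $n$, this contradicts $\mathbb P(E)>n^{-7/2+20\kappa}$. ∎

## 6 Discussion

For kernel classifiers, the two tails of the deleted estimate are very different. A large pessimistic error can have probability of order $n^{-1/2}$. A large optimistic error has worst-case probability $n^{-7/2+o(1)}$, and this tail determines how many rules can be compared.

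Three questions remain. First, the exponent $c$ in our oracle inequality is small, of order $\gamma^2$, and we have not determined the optimal regret below the threshold. Second, our lower bound uses a rare class and dimension of order $n$, so Gaussian kernels in fixed dimension may allow longer lists. Third, our upper bound concerns finite lists. It does not decide whether optimizing a single bandwidth over a continuum is safe uniformly in the dimension.

## Appendix A: Proofs

### A.1 Proof of Theorem 2

We begin with a lattice point count.

**Lemma 2.** *Let $\Lambda\subset\mathbb R^r$ be a full-rank lattice with a basis in $[-1,1]^r$, and let $\Phi:\mathbb R^r\to\mathbb R^q$ be linear. Suppose $w_1,\dots,w_k\in\Lambda\cap[-1,1]^r$, with $k\ge3$, have images $\Phi w_i$ in $1$-convex position. For $t\ge1$, put*
$$
\Omega=\{w\in[-2t,2t]^r:|\Phi w|\le4\}.
$$
*Then, for some integer $p\in[2,r]$,*
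$$
|\Lambda\cap\Omega|\le C_r\,\frac{t^{r-p}\,k^{-(p+1)/(p-1)}}{\det\Lambda}.
$$

*Proof.* Let $F=\operatorname{span}(\Lambda\cap\Omega)$. Choose an orthonormal basis $e_1,\dots,e_f$ of $F$ whose images under $\Phi$ are orthogonal, and put $s_i=|\Phi e_i|$. Let $\eta=1/(5r)$. Call $i$ *small* if $s_i\le\eta$, and *large* otherwise.

Let $V$ be the orthogonal complement in $\mathbb R^r$ of the small directions, let $p=\dim V$, and let $\Pi$ be the orthogonal projection onto $V$. On $\Omega\cap F$, the coordinate along $e_i$ is bounded by both $2t\sqrt r$ and $4/s_i$. Applying (T5) in $F$ (the case $F=\{0\}$ is trivial) gives
$$
|\Lambda\cap\Omega|\lesssim\frac{t^{r-p}\prod_{i\text{ large}}s_i^{-1}}{\det(\Lambda\cap F)}. \tag{15}
$$

Extend a basis of $\Lambda\cap F$ to a basis of $\Lambda$ by vectors $b_{f+1},\dots,b_r$. Let $\Lambda'$ be generated by the $\Pi b_j$ together with the vectors $\eta e_i/s_i$ for large $i$. This is a full-rank lattice in $V$, and
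$$
\det\Lambda'=\frac{\det\Lambda}{\det(\Lambda\cap F)}\prod_{i\text{ large}}\frac\eta{s_i}.
$$
Thus (15) becomes $|\Lambda\cap\Omega|\lesssim t^{r-p}\det\Lambda'/\det\Lambda$. It remains to bound $\det\Lambda'$.

For $w\in\Lambda\cap[-1,1]^r$, the vector $\Pi w$ is an integer combination of the $\Pi b_j$ plus a real combination of the $\eta e_i/s_i$ with $i$ large. Round the real coefficients to obtain $w'\in\Lambda'$. Each $\eta e_i/s_i$ has length at most one and an image of length $\eta$. Also, $|\Phi(w-\Pi w)|\le\eta\sqrt r$. Hence
$$
|w'|\le2\sqrt r,\qquad|\Phi(w-w')|\le2r\eta=2/5 .
$$
The points $\Phi w_i'$ are therefore in $(1/5)$-convex position. It follows that all $k$ points $w_i'$ are vertices of their convex hull, and in particular that $p\ge2$.

The rounded basis vectors of $\Lambda$, together with the $\eta e_i/s_i$ for large $i$, span $V$. They lie in $\Lambda'$ and have length at most $2\sqrt r$. If the hull of the $w_i'$ is not full-dimensional, add a point outside its affine span, obtained by adding one of these vectors to $w_1'$. This preserves all existing vertices.

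After at most $p$ additions, we have a full-dimensional lattice polytope with at least $k$ vertices inside a ball of radius $4\sqrt r$. By (T4), $\det\Lambda'\lesssim k^{-(p+1)/(p-1)}$. ∎

We now prove the theorem, assuming that $m$ is large.

**Step 1: Discretization.** By rescaling and covering a ball with boundedly many unit balls, we may take $\delta=3$. Round each $v_i$ to $(mq)^{-1}\mathbb Z^q$. Each vector moves by at most $1/m$, so each signed sum moves by at most one. It thus suffices to bound the probability of a ball of radius $2$ for the rounded vectors, which are in $1$-convex position. We may assume that this probability exceeds $m^{-4}$.

For $I\subset[m]$, let $\rho(I)=\sup_y\mathbb P(\sum_{i\in I}\sigma_iv_i=y)$. The ball contains $O(m^q)$ lattice points, so $\rho([m])\ge m^{-(q+5)}$.

**Step 2: Passing to a progression.** Let $A=8(q+5)/\kappa$, and choose $I$ to maximize $|I|^A\rho(I)$. Comparison with $[m]$ gives
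$$
|I|\ge m^{1-\kappa/8},\qquad\rho(I)\ge\rho([m])\ge|I|^{-2(q+5)}.
$$
By (T3), there is $I'\subset I$ of size $k\ge|I|/2$ whose vectors lie in a progression of rank $r=O(1)$ with $\prod_sL_s\lesssim\rho(I)^{-1}k^{-r/2}$. Maximality of $I$ gives $\rho(I')\le2^A\rho(I)$.

Let $\Lambda=\bigoplus_sL_s^{-1}\mathbb Z$, and let $\Phi$ send its coordinate basis to the generators of the progression. For $i\in I'$, we can write $v_i=\Phi w_i$ with $w_i\in\Lambda\cap[-1,1]^r$. The preceding bounds give
$$
\rho(I')\lesssim k^{-r/2}\det\Lambda. \tag{16}
$$

**Step 3: Counting possible sums.** Condition on the signs outside $I'$, and let $t=\sqrt k\log k$. By Hoeffding's inequality, $\sum_{i\in I'}\sigma_iw_i\in[-t,t]^r$ except with negligible probability. Each value of this sum has probability at most $\rho(I')$.

Two values in this cube whose images lie in the same ball of radius $2$ differ by an element of $\Lambda\cap\Omega$. By Lemma 2 and (16), the probability of the ball is therefore at most a negligible term plus
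$$
\rho(I')\,|\Lambda\cap\Omega|\lesssim(\log k)^r\,k^{-p/2-(p+1)/(p-1)}.
$$
Finally,
$$
\frac p2+\frac{p+1}{p-1}=\frac72+\frac{(p-3)^2}{2(p-1)}\ge\frac72 .
$$
Since $k\ge m^{1-\kappa/8}/2$, the theorem follows. ∎

### A.2 Proofs of Corollaries 1 and 2

Let $n_y$ be the number of examples with label $y$, and let $p_y=\mathbb P(Y=y)$. Let $G_y$ and $M_y$ be the leave-one-out and true accuracies on class $y$, set to zero when undefined. Then
$$
L_n-\widehat L_n\le\sum_{y\in\{0,1\}}\frac{n_y}n(G_y-M_y)+\Big|\frac{n_1}n-p_1\Big| .
$$
The last term is at most $n^{-1/4}$ except with negligible probability.

Condition on all labels and on the examples of class $1-y$. The examples of class $y$ are then i.i.d., and $(G_y,M_y)$ has the form (2) with
$$
a=K,\qquad\theta(x)=\sum_{j:Y_j=1-y}K(x,X_j).
$$
The comparison is strict for $y=1$ and non-strict for $y=0$.

Put $\gamma'=\gamma/5$. If $n_y\le n^{1-\gamma'}$, the term for class $y$ is at most $n^{-\gamma'}$. Otherwise, apply Theorem 1 with parameter $\gamma'$, and let $c'$ be its constant. The term is then at most $(n_y/n)n_y^{-c'}\le n^{-c'}$, except with probability
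$$
n_y^{-7/2+\gamma'}\le n^{-7/2+9\gamma/10}.
$$
Adding these bounds proves Corollary 1 for any $c<\min\{c',\gamma',1/4\}$.

For Corollary 2, apply Corollary 1 with parameter $\gamma/2$ and take a union bound over $\mathcal K$. This gives
$$
\mathbb EL_n(\widehat K)\le\mathbb E\min_{K\in\mathcal K}\widehat L_n(K)+n^{-c}+n^{-\gamma/2}\le\min_{K\in\mathcal K}R_{n-1}(K)+n^{-c}+n^{-\gamma/2}.
$$
Decreasing $c$ completes the proof. ∎

### A.3 Proof of Proposition 1

**Step 1: The distribution.** Let $Q=\lceil2\sqrt n\rceil$, $V=\{-Q,\dots,Q\}^2$ and $U=V\setminus\{0\}$, so that $|U|\ge16n$. Add four further points $o_0,o_1,o_2,o_3$. These four points and the origin have label $0$ and mass $1/n$ each. The remaining mass is uniform on $U$ and has label $1$.

Consider the event that each of the five points with label $0$ occurs exactly once. Its probability tends to $e^{-5}$. On this event, the other $n'=n-5$ observations $u^{(1)},\dots,u^{(n')}$ are i.i.d. uniform on $U$. Define
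$$
T=\sum_j\big(u^{(j)},|u^{(j)}|^2\big)\in\mathbb Z^3,
$$
with conditional mean $\tau^*=(0,0,\tau_3^*)$. Let
$$
\mathcal T=\big\{\tau\in\mathbb Z^3:\ |\tau_1|,|\tau_2|\le10Q\sqrt n,\ \ |\tau_3-\tau_3^*|\le10Q^2\sqrt n\big\}.
$$
Then $|\mathcal T|=O(Q^4n^{3/2})=O(n^{7/2})$. By Chebyshev's inequality, $T\in\mathcal T$ with conditional probability at least $0.97$.

Call a point of $U$ a *singleton* if it occurs exactly once. The number of singletons in an open quadrant has mean of order $n$ and bounded differences. Thus all four open quadrants contain a singleton with probability $1-o(1)$. Let $\mathcal E$ be the intersection of these three events. For large $n$, $\mathbb P(\mathcal E)\ge1/200$.

**Step 2: The kernels.** For $\tau\in\mathbb R^3$, put
$$
F_\tau(u)=n'\big(|u|^2-\tfrac12\big)-2u_1\tau_1-2u_2\tau_2+\tau_3,
$$
so that $F_T(u)=\sum_j(|u-u^{(j)}|^2-\tfrac12)$. Define symmetric weights on distinct points as follows, where $u,u'\in V$:
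$$
\begin{aligned}
a(u,u')&=|u-u'|^2-\tfrac12, & a(o_k,o_l)&=1,\\
a(u,o_k)&=n^{3/4}Q(2Q+u_k)\quad(k=1,2), & a(u,o_3)&=n^{3/4}Q^2,
\end{aligned}
$$
$$
a(u,o_0)=F_{\tau^*}(u)+\tfrac14-\tfrac12\sum_{k=1}^3a(u,o_k)-\big(|u|^2-\tfrac12\big)\mathbb I\{u\ne0\}.
$$
Uniformly in $u$, $F_{\tau^*}(u)$ is of order $nQ^2$, and hence so is $a(u,o_0)$. All weights are therefore positive.

For small $\zeta>0$, the numbers $\log(1/\zeta)-\log a(x,x')$ are squared Euclidean distances in dimension $|V|+3$. Indeed, after division by $\log(1/\zeta)$, they are a small perturbation of the squared distances of a regular simplex. Fix such an embedding, with $\zeta$ also satisfying $\zeta n\max a<1$. Append three coordinates, equal to the indicators of $o_1,o_2,o_3$.

Give the original coordinates bandwidth one, and give the appended coordinates bandwidths $h_1,h_2,h_3$. The Gaussian kernel is then
$$
K(x,x')=\zeta\,a(x,x')\lambda(x)\lambda(x')\quad(x\ne x'),\qquad K(x,x)=1.
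$$
Here $\lambda(o_k)=\lambda_k=e^{-1/h_k^2}$ for $k=1,2,3$, and $\lambda=1$ elsewhere. By the choice of $\zeta$, any point with a copy in the training set is classified correctly.

For $\tau\in\mathcal T$, comparing coefficients of affine functions gives a unique solution of
$$
\sum_{k=1}^3\big(\lambda_k-\tfrac12\big)a(\cdot,o_k)=F_\tau-F_{\tau^*}\quad\text{on }V,
$$
and this solution has $\lambda_k=\frac12+O(n^{-1/4})\in(0,1)$. Let $K_\tau$ be the corresponding kernel.

Our list consists of the $K_\tau$ and one more Gaussian kernel $K_\infty$, with bandwidths so large that its values on the support lie in $[1/2,1]$. This kernel predicts $1$ throughout the support whenever fewer than a quarter of the training labels are $0$. Markov's inequality gives $R_{n-1}(K_\infty)=O(1/n)$, which is the first claim. On $\mathcal E$, we have $\widehat L_n(K_\infty)=5/n$.

**Step 3: The selected kernel.** Work on $\mathcal E$, fix $\tau\in\mathcal T$, and measure votes in units of $\zeta$. For each $k$, the weights $a(u,o_k)$ are at least one and vary by a bounded factor over $u\in V$. Hence, when $o_k$ is left out, the $n'$ votes for label $1$ outweigh the four votes for label $0$. All four points $o_k$ are misclassified.

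At every $u\in U$, and at the origin when it is left out, the vote for label $0$ equals $F_\tau(u)+\frac14$. Put $H=F_T-F_\tau$, an affine function that is integer-valued on $V$. There are three cases.

- The origin, when left out, receives the vote $F_T(0)$ for label $1$. It is classified correctly if and only if $H(0)\le0$.
- A singleton $u$, when left out, receives $F_T(u)+\frac12$. It is classified correctly if and only if $H(u)\ge0$.
- An unobserved $u\in U$ receives $F_T(u)$. It is classified correctly if and only if $H(u)\ge1$.

For $\tau=T$ we have $H\equiv0$, so $\widehat L_n(K_T)=4/n$.

Conversely, $\widehat L_n(K_\tau)=4/n$ forces $H(0)\le0$ and $H\ge0$ at a point of every open quadrant. A nonconstant affine function is strictly below its value at the origin throughout some open quadrant. Hence $H\equiv0$ and $\tau=T$.

Thus $K_T$ is the unique minimizer. It misclassifies every unobserved point of $U$, so
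$$
L_n(K_T)\ge\frac{15}{16}\Big(1-\frac5n\Big)\ge0.9
$$
for large $n$. ∎
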